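# Primal-Dual Acceleration for Nonsmooth Duals and Inexact Fenchel Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Prakhya, Wang and Yurtsever proved that a primal-dual method based on Fenchel-type oracles converges at the rate $O(T^{-2})$ if the dual is globally smooth, and at the rate $\widetilde O(T^{-1/2})$ otherwise. We extend acceleration to nonsmooth duals. It suffices that, at each near-optimal point, the dual is smooth along some subspace of codimension $k$. The subspace is unknown and may change arbitrarily from point to point. The dual residual, primal residual and feasibility gap then decay as $O((1+k\log T)/T^2)$. This covers low-rank semidefinite programs, with one eigenvector per call. The method uses no objective values or target accuracy, and it adapts to $k$, to Hölder regularity and to an unknown oracle error. A lower bound matches the leading terms of its oracle complexity, up to the square root of a logarithm in general and up to a constant when $k=0$.

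## 1. Introduction

We study the problem

$$\min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad Ax-b\in\mathcal K, \tag{P}$$

with $f$ proper, closed and convex, and $\mathcal X\subseteq\mathbb R^p$, $\mathcal K\subseteq\mathbb R^n$ compact and convex. A Fenchel-type oracle minimizes the Lagrangian at a given multiplier. Its answers provide dual subgradients, and their averages serve as primal solutions.

Prakhya, Wang and Yurtsever [1] applied AcceleGrad [2] to the dual of (P). Given an exact oracle and a bounded set containing a ball around a dual solution, they obtain the rate $O(T^{-2})$ for smooth duals and $\widetilde O(T^{-1/2})$ for Lipschitz duals.

The smooth case is narrow. The dual is nondifferentiable at the origin unless $\mathcal K$ is a single point. The dual of a semidefinite program (SDP) typically has a kink at the optimum once the solution has rank two. Moreover, the SDP oracle is evaluated only approximately in practice. We therefore ask:

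> *Is the accelerated primal-dual rate attainable when the dual is nondifferentiable and the oracle is inexact, with neither defect known to the method?*

It is, provided the kinks span few directions at each point. Suppose that at each near-optimal point the dual is $\nu$-Hölder smooth outside $k$ directions. With an exact oracle, our method reduces all three residuals at the rate

$$O\!\left(\frac{(1+k\log T)^{\nu}}{T^{(1+3\nu)/2}}\right).$$

The case $k=0$ contains both rates of [1], with the logarithm removed. Oracle errors of unknown size do not accumulate. The only input is a bound on the norm of a dual solution, which the accelerated theorem of [1] also requires.

**Related works.** Optimal Hölder rates with exact oracles are known [3, 4], also in primal-dual form [5] and with AdaGrad steps [6]. We claim no novelty for those rates. Accelerated methods accumulate oracle errors [6, 7]. Intermediate gradient methods [8] control this by tuning to a known error level.

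Several forms of structured nonsmoothness have been exploited. Zhang and Sra [9] and Lin and Zhang [10], the works closest to ours, treat finitely many unknown smooth pieces and pay for their number. Our $k$ is a dimension, and the number of pieces may be exponential in $k$ or infinite. Other results use an explicitly given low-dimensional block [11, 12], one global matrix norm [13], or Hessian spectra of smooth functions [14]. Our hypothesis is a quantitative relative of $\mathcal{VU}$-decomposition and partial smoothness [15, 16], without a manifold or any continuity of the subspaces. Davis and Jiang [17] obtain nearly linear local convergence from an active manifold and quadratic growth. Spectral bundle methods converge linearly under strict complementarity when they use enough eigenvectors [18]. We assume no growth condition.

The method uses accuracy certificates [19], contracted query points as in [4], and subproblems on small balls as in [20]. Lemma 6 adapts the inscribed-ellipsoid argument of [21] to a regularized volume. Obozov and Gasnikov [22] also use a regularized determinant, and they alternate descents with cuts for globally smooth functions. Our lower bound combines the resisting oracles of [23, 24] with the simplex smoothing used in [22]. Related lower bounds appear in [7, 10].

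## 2. Algorithms and Main Results

Vector norms are Euclidean, matrix norms are operator norms, and $\mathbb B$ is the unit ball. The dual of (P), in minimization form, is

$$\min_{\lambda\in\mathbb R^n} g(\lambda):=\max_{x\in\mathcal X,\ r\in\mathcal K}\{\langle\lambda,b+r-Ax\rangle-f(x)\}. \tag{D}$$

As in [1], we assume that the optimal value $f_\star$ is finite, that $f_\star=-g_\star$, and that a dual solution $\lambda_\star$ exists. The method receives $D>0$ with $\|\lambda_\star\|\le D$. The function $g$ is $G$-Lipschitz for $G:=\max_{\mathcal X\times\mathcal K}\|b+r-Ax\|$. We measure accuracy by

$$\mathrm{Err}(x,\lambda):=\max\{g(\lambda)-g_\star,\ |f(x)-f_\star|,\ D\operatorname{dist}(Ax-b,\mathcal K)\}.$$

At a query $\lambda$, a *$\delta$-accurate oracle* returns $(x,r)\in\mathcal X\times\mathcal K$ and the residual $a=b+r-Ax$, with $\langle\lambda,a\rangle-f(x)\ge g(\lambda)-\delta$. The errors may be adversarial. By (D),

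$$\langle a,u-\lambda\rangle\le g(u)-g(\lambda)+\delta\qquad\text{for all }u. \tag{1}$$

**Definition 1.** Let $k\ge0$ be an integer, $\nu\in[0,1]$ and $L>0$. The dual is *$(k,\nu,L)$-regular at $\lambda$* if some subspace $V_\lambda$ of codimension at most $k$ satisfies

$$g(\lambda+v)+g(\lambda-v)-2g(\lambda)\le L\|v\|^{1+\nu}\qquad\text{for all }v\in V_\lambda.$$

Every dual is $(0,0,2G)$-regular everywhere, and an $L$-smooth dual is $(0,1,L)$-regular everywhere. These are the two regimes of [1].

A *certificate* is a probability vector $\xi$ on past oracle calls. It defines the averages $(\bar x,\bar\lambda,\bar a)=\sum_t\xi_t(x_t,\lambda_t,a_t)$ and the computable *resolution*

$$\operatorname{res}(\xi):=\max_{\|u\|\le2D}\sum_t\xi_t\langle a_t,\lambda_t-u\rangle .$$

### 2.1 Primal-Dual Descend-or-Cut

The method keeps an incumbent dual point $y$ and a search center $z$. A block of oracle calls tries either to decrease $g(y)$ or to cut off a ball around $z$.

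**Algorithm 1: Block$(y,z,\alpha,S,\tau)$**

1. Set $m=\alpha S$, $\sigma=D/\sqrt S$, $R=2D\sqrt\alpha$ and $Z=z+2R\mathbb B$.
2. For $t=1,\dots,81m$:
   - Choose $\zeta_t\in Z$ by the step rule, and call the oracle at $\lambda_t=(1-\alpha)y+\alpha\zeta_t$.
   - If $a_t=0$, return **Cut** with all weight on this call.
   - If $\langle a_t,\zeta_t-y\rangle\le-\tau$, return **Descent** with the point $\lambda_t$.
3. Choose a probability vector $\xi$ on the calls of this block by the step rule. Return **Cut** with these weights if
$$\max_{u\in z+R\mathbb B}\sum_t\xi_t\langle a_t,\lambda_t-u\rangle\le2\tau, \tag{2}$$
and return **Stall** otherwise.

We consider two step rules.

*Scalar rule.* Take $\zeta_1=z$, $\zeta_{t+1}=\operatorname{proj}_Z(\zeta_t-\sigma a_t/\|a_t\|)$ and $\xi_t\propto1/\|a_t\|$.

*Ellipsoid rule.* Take for $\zeta_t$ the center $c$ in a solution of the convex program

$$\min_{c\in Z,\ 0\prec B\preceq I}\ \frac{\|c-z\|^2}{2\sigma^2}-\log\det B\quad\text{s.t.}\quad\langle a_i,c-\zeta_i\rangle+\sigma\|Ba_i\|\le0\quad(i<t). \tag{3}$$

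If (3) is infeasible, go to step 3. The weights $\xi$ minimize the left side of (2).

**Algorithm 2: Primal-Dual Descend-or-Cut** (input: $D$)

1. Call the oracle at $0$, and let this call be the current certificate. Set $\theta=2D\|a\|$, and stop if $\theta=0$.
2. *Phase.* For $S=1,2,4,\dots$, perform the following *run*, until one succeeds.
   - Set $y=\bar\lambda$ from the current certificate, $z=0$, $\alpha=1$ and $h_d=h_c=0$.
   - While $\alpha S\ge1$ and $h_d\le6$, call Block$(y,z,\alpha,S,\theta/4)$ and act on its result:
     - **Stall:** halve $\alpha$.
     - **Descent:** replace $y$ by the returned point and add $\alpha$ to $h_d$.
     - **Cut:** let $\bar a=\sum_t\xi_ta_t$. If $\bar a=0$, the run succeeds with certificate $\xi$. Otherwise set $w=R/\|\bar a\|$, record the weights $w\xi$, replace $z$ by $z-w\bar a$, and add $\alpha$ to $h_c$. If $h_c\ge1$, the run succeeds, and its normalized recorded weights form its certificate.
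3. Adopt the certificate of the successful run, halve $\theta$, and return to step 2.

At any time, the output is the pair $(\bar x,\bar\lambda)$ of the current certificate.

**Theorem 2 (Primal-Dual Descend-or-Cut).** *Let the oracle be $\delta$-accurate, and let $g$ be $(k,\nu,L)$-regular at every point of $\{g\le g_\star+\Delta\}$, where $\Delta\in[0,\infty]$. For $0<\epsilon\le GD$ with $\epsilon\ge16\delta$, put*

$$\ell=\log(64GD/\epsilon),\qquad\kappa=1+k\ell .$$

*Algorithm 2 with the ellipsoid rule satisfies $\mathrm{Err}(\bar x,\bar\lambda)\le\epsilon+\delta$ after $T$ oracle calls, whenever*

$$T\ge C\left[\kappa\ell+\left(\frac{\kappa^\nu LD^{1+\nu}}{\epsilon}\right)^{\frac2{1+3\nu}}+\frac{(L\delta^\nu)^{\frac2{1+\nu}}D^2}{\epsilon^2}+\left(\frac{LD^{1+\nu}}{\max\{\epsilon,\Delta\}}\right)^{\frac2{1+\nu}}\right]. \tag{4}$$

*Here $C$ is an absolute constant. If $k=0$, the scalar rule has the same guarantee. If $\Delta=0$, regularity at $\lambda_\star$ alone suffices.*

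The algorithm uses none of $k,\nu,L,\Delta,\delta,G,\epsilon$, so (4) holds for all valid choices at once. Three cases are worth stating.

- **Exact oracle, $\Delta>0$.** The last term of (4) is a fixed start-up cost, and the rate is $O\big((1+k\log T)^\nu T^{-(1+3\nu)/2}\big)$.
- **Exact oracle, regularity at $\lambda_\star$ only.** The rate is $O(T^{-(1+\nu)/2})$.
- **Inexact oracle, $L$-smooth dual.** The error is $O(LD^2/T^2+D\sqrt{L\delta/T}+\delta)$, up to a term exponentially small in $T$.

The scalar rule costs $O(n)$ operations per call, plus updates of a few running averages, as in [1]. The ellipsoid rule stores a block of answers and solves (3), which we assume is done exactly. Thus for $k\ge1$ the gain is in oracle calls, at the price of more arithmetic.

### 2.2 Lower Bound

In the next result, a method may know $f,\mathcal X,\mathcal K,b$ and all regularity parameters. It learns about $A$ only through oracle answers.

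**Theorem 3 (Lower bound).** *Let $T\ge k+1$ and $n\ge3T$. Let $\epsilon>0$ satisfy $\epsilon\ge\delta$ and*

$$72\,\epsilon\le\max\left\{\frac{(k+1)^\nu LD^{1+\nu}}{T^{(1+3\nu)/2}},\ \frac{(L\delta^\nu)^{1/(1+\nu)}D}{\sqrt T}\right\}. \tag{5}$$

*For every deterministic method making fewer than $T$ calls, there are an instance of (P) and a $\delta$-accurate oracle with the following properties:*

1. *The dual is $(k,\nu,L)$-regular everywhere, and $\|\lambda_\star\|\le D$.*
2. *The dual output $\bar\lambda$ satisfies $g(\bar\lambda)-g_\star\ge\epsilon$.*
3. *Every convex combination $\bar x$ of the answers satisfies $|f(\bar x)-f_\star|\ge\epsilon$ and $D\operatorname{dist}(A\bar x-b,\mathcal K)\ge\epsilon$.*

In this range, the third term of (4) is optimal up to a constant. The second is optimal up to a constant if $k=0$, and up to a factor $O(\sqrt\ell)$ otherwise. In particular, the multiplicative dependence on $k$ is necessary.

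## 3. Examples

**Low-dimensional faces.** Definition 1 has a primal sufficient condition. Fix $\lambda$. Suppose there is a $k$-dimensional affine set $F$ such that, for every $\eta\ge0$, all $\eta$-accurate answers at $\lambda$ have residuals within $\sqrt{2L\eta}$ of $F$. For $a_F\in F$ and $v$ orthogonal to $F-a_F$, (D) gives

$$g(\lambda+v)\le g(\lambda)+\langle a_F,v\rangle+\sup_{\eta\ge0}\big(\|v\|\sqrt{2L\eta}-\eta\big)=g(\lambda)+\langle a_F,v\rangle+\tfrac L2\|v\|^2 .$$

Hence $g$ is $(k,1,L)$-regular at $\lambda$. If $f$ is $\mu$-strongly convex and $\dim\mathcal K=k$, this holds everywhere with $L=\|A\|^2/\mu$.

**Exponentially many pieces.** Let $g=\sum_{i=1}^k\max\{\phi_i,\psi_i\}$, where $\phi_i,\psi_i$ are convex and $L_i$-smooth. This function can have $2^k$ smooth pieces. It is $(k,1,\sum_iL_i)$-regular everywhere, with $V_\lambda$ orthogonal to the vectors $\nabla\phi_i(\lambda)-\nabla\psi_i(\lambda)$. These subspaces generally rotate with $\lambda$.

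**Low-rank SDP.** Let $f(X)=\langle C_0,X\rangle$ and $\mathcal X=\{X\succeq0:\operatorname{tr}X=\mathsf t\}$, with the constraint $\mathcal AX=b$. Put $M(\lambda)=-C_0-\mathcal A^*\lambda$, with eigenvalues $e_1\ge e_2\ge\cdots$. Then $g(\lambda)=\langle b,\lambda\rangle+\mathsf t\,e_1$, and one oracle call computes one top eigenvector. Write $\|\mathcal A^*\|=\max_{\|v\|\le1}\|\mathcal A^*v\|$.

**Corollary 4.** *Suppose $e_1-e_{s+1}\ge\gamma>0$ on $\{g\le g_\star+\Delta\}$, and put $L=8\mathsf t\|\mathcal A^*\|^2/\gamma$. With an exact oracle and the ellipsoid rule, Algorithm 2 reaches $\mathrm{Err}\le\epsilon$ after*

$$\widetilde O\left(s^2+sD\sqrt{L/\epsilon}+\frac{LD^2}{\max\{\epsilon,\Delta\}}\right)$$

*top-eigenvector computations, without knowing $s$, $\gamma$ or $\Delta$.*

*Proof.* Let $\Pi$ project onto $s$ leading eigenvectors of $M(\lambda)$. Let $V_\lambda$ consist of those $v$ for which $H=-\mathcal A^*v$ satisfies $\Pi H\Pi=h\Pi$ for some scalar $h$. Its codimension is at most $s(s+1)/2-1$, and $|h|\le\|H\|$. For a unit vector $q$, put $q_1=\Pi q$ and $q_2=q-q_1$. Then

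$$q^\top(M(\lambda)+H)q\le e_1+h-\gamma\|q_2\|^2+\langle(H-hI)q_2,q+q_1\rangle\le e_1+h+4\|H\|^2/\gamma,$$

because the inner product is at most $4\|H\|\|q_2\|$. Adding the bounds for $v$ and $-v$ cancels $h$. So $g$ is $(s(s+1)/2-1,1,L)$-regular at $\lambda$, and Theorem 2 applies. ∎

Consider the Max-Cut relaxation used in [1]. Both $g$ and the eigenvalue gaps are invariant under adding multiples of $\mathbf 1$ to $\lambda$, and $g$ is coercive on $\mathbf 1^\perp$. By compactness, the hypothesis holds with some $\gamma,\Delta>0$ whenever $s<n$ bounds the multiplicity of $e_1$ at the dual solutions. The resulting rate is $\widetilde O(T^{-2})$, where [1] gives $\widetilde O(T^{-1/2})$. The bound is of most interest when $s^2\ll n$.

## 4. Conclusion

Accelerated primal-dual rates survive kinks in a few unknown, point-dependent directions, and they degrade at the optimal rate under unknown oracle errors. Two questions remain open. One is whether the factor $\sqrt\ell$ between Theorems 2 and 3 can be removed for $k\ge1$. The other is whether a cheap update can replace (3). The constants have not been optimized, and we report no experiments.

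## Appendix A. Supplementary Analysis

### A.1 Proofs of Preliminary Results

The first lemma is the standard use of a certificate [19].

**Lemma 5 (Primal-dual recovery).** *If $\operatorname{res}(\xi)\le\theta$, then $\mathrm{Err}(\bar x,\bar\lambda)\le\theta+\delta$.*

*Proof.* Each call satisfies $f(x_t)+g(\lambda_t)\le\langle a_t,\lambda_t\rangle+\delta$. Also, $\operatorname{res}(\xi)=\sum_t\xi_t\langle a_t,\lambda_t\rangle+2D\|\bar a\|$. Jensen's inequality and $f_\star=-g_\star$ give

$$\big[g(\bar\lambda)-g_\star\big]+\big[f(\bar x)-f_\star+D\|\bar a\|\big]+D\|\bar a\|\le\theta+\delta .$$

All three terms are nonnegative, the second because $g_\star\ge\langle\lambda_\star,\bar a\rangle-f(\bar x)$. So each is at most $\theta+\delta$, and $|f(\bar x)-f_\star|\le\theta+\delta$ follows. Finally, $\operatorname{dist}(A\bar x-b,\mathcal K)\le\|\bar a\|$ by convexity of $\mathcal K$. ∎

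Let $\varphi(c,B)$ be the objective of (3). For a polyhedron $P$, define

$$\Phi(P)=\inf\{\varphi(c,B):\ c\in Z,\ 0\prec B\preceq I,\ c+\sigma B\mathbb B\subseteq P\}\in[0,\infty].$$

A finite infimum is attained, because the sublevel sets are compact.

**Lemma 6 (Central cuts).** *Let $(c,B)$ attain $\Phi(P)$, let $a\ne0$, and let $P'=P\cap\{u:\langle a,u-c\rangle\le0\}$. Then $\Phi(P')\ge\Phi(P)+\log(9/8)$.*

*Proof.* Translate and rescale so that $z=0$ and $\sigma=1$. Let $(c',B')$ be feasible for $P'$. Put $d=c'-c$, $\bar c=(c+c')/2\in Z$ and $\bar\varphi=\frac12(\varphi(c,B)+\varphi(c',B'))$. Since $\Phi(P)=\varphi(c,B)$, it suffices to prove

$$\Phi(P)\le\bar\varphi-\tfrac12\log(9/8). \tag{6}$$

The new constraint gives $\|B'a\|\le-\langle a,d\rangle$, so $\|B'^{-1}d\|\ge1$. Take a singular value decomposition $B^{-1}B'=UMO^\top$, with $M$ diagonal, and put $E=BU$. Then

$$B\mathbb B=E\mathbb B,\qquad B'\mathbb B=EM\mathbb B,\qquad\|E\|,\|EM\|\le1,\qquad\|M^{-1}E^{-1}d\|\ge1 .$$

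Let $\mu=\min_iM_{ii}$.

*Case $\mu\le1/2$.* By convexity, $P$ contains $\bar c+\frac12E(I+M)\mathbb B$, whose semi-axes are at most $1$. Hence

$$\Phi(P)\le\bar\varphi-\sum_i\log\frac{1+M_{ii}}{2\sqrt{M_{ii}}}\le\bar\varphi-\frac12\log\frac{(1+\mu)^2}{4\mu},$$

which implies (6).

*Case $\mu>1/2$.* Put $\Gamma=EME^\top$. For all $q$ we have $q^\top\Gamma q\le\|E^\top q\|\,\|ME^\top q\|$, and in particular $\Gamma\preceq I$. If the halfspace $\{u:\langle q,u-\bar c\rangle\le h\}$ contains $P$, then $h\ge0$ and

$$\|E^\top q\|\le h+\tfrac12\langle q,d\rangle,\qquad\|ME^\top q\|\le h-\tfrac12\langle q,d\rangle .$$

Multiplying gives $q^\top\Sigma q\le h^2$ for $\Sigma=\Gamma+dd^\top/4$. Therefore $\bar c+\Sigma^{1/2}\mathbb B\subseteq P$.

We have $\det\Gamma=\det B\det B'$ and $d^\top\Gamma^{-1}d\ge\mu\|M^{-1}E^{-1}d\|^2>1/2$. Thus $\det\Sigma\ge\frac98\det B\det B'$. Since $\Sigma\preceq I+dd^\top/4$, truncating the semi-axes at $1$ lowers the log-volume by at most $\frac12\log(1+\|d\|^2/4)\le\|d\|^2/8$. It follows that

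$$\Phi(P)\le\tfrac12\|\bar c\|^2+\tfrac18\|d\|^2-\tfrac12\log\det\Sigma .$$

The first two terms sum to $\frac14(\|c\|^2+\|c'\|^2)$, which proves (6). ∎

### A.2 Analysis of Primal-Dual Descend-or-Cut

The validity of a successful run depends on neither regularity nor oracle accuracy.

**Lemma 7 (Runs).** *A run makes at most $891S$ oracle calls. If it succeeds, its certificate has resolution at most $\theta/2$.*

*Proof.* A block makes at most $81\alpha S$ calls. The values of $\alpha$ sum to at most $7$ over descents, $2$ over cuts and $2$ over stalls. This gives the first claim.

Every cut satisfies (2), with $\tau=\theta/4$. If $\bar a=0$, the left side of (2) equals the resolution, and we are done. Otherwise put $z^+=z-w\bar a$, so that $\|z^+-z\|=R$. For every $u$, (2) yields

$$w\sum_t\xi_t\langle a_t,\lambda_t-u\rangle\le2\tau w-R^2+w\langle\bar a,z-u\rangle=2\tau w+\tfrac12\big(\|z-u\|^2-\|z^+-u\|^2-R^2\big).$$

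Sum this over the cuts of the run. The center starts at $0$ and moves only at cuts, and $\sum R^2=4D^2h_c\ge4D^2$. So for $\|u\|\le2D$ the bracketed terms have a nonpositive sum. Dividing by $\sum w$ shows that the resolution is at most $2\tau=\theta/2$. ∎

The initial certificate has resolution exactly $\theta$. Hence the current certificate always satisfies $\operatorname{res}(\xi)\le\theta$.

Fix the parameters of a block. Call a point $\lambda$ *flat* if some $B$ with $0\prec B\preceq I$ and $\det B\ge e^{-m}$ satisfies

$$g(\lambda+v)+g(\lambda-v)-2g(\lambda)\le\tfrac34\alpha\tau\qquad\text{for all }v\in4\alpha\sigma B\mathbb B. \tag{7}$$

Under the scalar rule we also require $B=I$. The next lemma shows that one flat point controls an entire block. This is why matrices at different points need not be related.

**Lemma 8 (No stall).** *Suppose $\delta\le\alpha\tau/4$ and one of the following holds:*

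- *(i) $\alpha\le1/2$, and every $\lambda$ with $g(\lambda)\le g(y)$ is flat;*
- *(ii) $\alpha=1$, $z=0$, and $\lambda_\star$ is flat.*

*Then the block does not stall.*

*Proof.* Suppose the block reaches step 3. Then all its calls have $a_t\ne0$ and $s_t:=\langle a_t,\zeta_t-y\rangle>-\tau$. We must prove (2). Note that $R=2\sigma\sqrt m\ge2\sigma$.

*Step 1: a base point.* In case (i), let $\hat\lambda$ minimize $g$ among $y$ and the queries of the block. In case (ii), let $\hat\lambda=\lambda_\star$. In both cases $\hat\lambda$ is flat, with some matrix $B$, and $g(\hat\lambda)\le g(\lambda_t)$ for all $t$. We can write $\hat\lambda=(1-\alpha)y+\alpha\hat\zeta$, where either $\hat\zeta\in Z$, or $\hat\zeta=y$ and $\alpha\le1/2$.

Pick $\hat a\in\partial g(\hat\lambda)$. Set $v_0=-2\sigma B^2\hat a/\|B\hat a\|$, or $v_0=0$ if $\hat a=0$. Then $\|v_0\|\le2\sigma\le R$. Every $v\in v_0+2\sigma B\mathbb B$ lies in $4\sigma B\mathbb B$ and satisfies $\langle\hat a,v\rangle\le0$. Hence $g(\hat\lambda-\alpha v)\ge g(\hat\lambda)$, and (7) gives

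$$g(\hat\lambda+\alpha v)\le g(\hat\lambda)+\tfrac34\alpha\tau\le g(\lambda_t)+\tfrac34\alpha\tau .$$

By (1), $\langle a_t,\hat\lambda+\alpha v-\lambda_t\rangle\le\alpha\tau$. Dividing by $\alpha$ and maximizing over $v$, we obtain

$$2\sigma\|Ba_t\|\le\tau+\langle a_t,\zeta_t-\hat\zeta-v_0\rangle . \tag{8}$$

*Step 2: a comparison center.* We claim that for each $u\in z+R\mathbb B$ there are $c\in Z$ and $\chi\in\{1,2\}$ such that

$$\langle a_t,\lambda_t-u\rangle\le2\tau+\chi\big(\langle a_t,\zeta_t-c\rangle-\sigma\|Ba_t\|\big)\qquad\text{for all }t. \tag{9}$$

Start from the identity $\langle a_t,\lambda_t-u\rangle=\langle a_t,\zeta_t-u\rangle-(1-\alpha)s_t$.

If $\hat\zeta\in Z$, use $-(1-\alpha)s_t\le\tau$ and add (8). This gives (9) with $\chi=2$ and $c=(u+\hat\zeta+v_0)/2$. Here $\|c-z\|\le(R+2R+R)/2=2R$.

If $\hat\zeta=y$ and $\alpha\le1/2$, then (8) reads $-s_t\le\tau-\langle a_t,v_0\rangle-2\sigma\|Ba_t\|$. Substitute this and use $2(1-\alpha)\ge1$. This gives (9) with $\chi=1$ and $c=u+(1-\alpha)v_0\in Z$.

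In both cases, $\|c-z\|^2/(2\sigma^2)\le8m$.

*Step 3: the scalar rule.* Nonexpansiveness of the projection gives

$$\frac{\langle a_t,\zeta_t-c\rangle}{\|a_t\|}\le\frac{\|\zeta_t-c\|^2-\|\zeta_{t+1}-c\|^2}{2\sigma}+\frac\sigma2 .$$

The sum over the $81m$ calls is at most $8m\sigma+81m\sigma/2\le81m\sigma$. Since $B=I$, the bracket in (9) has a nonpositive average under $\xi_t\propto1/\|a_t\|$. This holds for every $u\in z+R\mathbb B$, so (2) follows.

*Step 4: the ellipsoid rule.* Suppose (2) fails for the minimizing $\xi$. By the minimax theorem, some $u\in z+R\mathbb B$ satisfies $\langle a_t,\lambda_t-u\rangle>2\tau$ for all $t$. By (9), the ellipsoid $c+\sigma B\mathbb B$ lies in

$$P=\bigcap_t\{q:\langle a_t,q-\zeta_t\rangle\le0\}.$$

Thus (3) never became infeasible, and the block made all $81m$ calls. Lemma 6 now gives

$$9m<81m\log(9/8)\le\Phi(P)\le\varphi(c,B)\le8m+m,$$

a contradiction. ∎

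**Proposition 9 (Successful runs).** *Let $N\le S$ be powers of two with $16N\delta\le\theta$. Define flatness using the parameters $\alpha=1/N$, $S$ and $\tau=\theta/4$. Suppose that every point of $\{g\le g_\star+2\theta\}$ is flat, or that $N=1$ and $\lambda_\star$ is flat. Then the run with parameter $S$ succeeds.*

*Proof.* By Lemma 5, the run starts with $g(y)-g_\star\le\theta+\delta\le17\tau/4<2\theta$. While $\alpha\ge1/N$, we have $\delta\le\alpha\tau/4$. By (1), a descent then satisfies

$$g(\lambda_t)\le g(y)+\delta+\alpha\langle a_t,\zeta_t-y\rangle\le g(y)-\tfrac34\alpha\tau .$$

So $g(y)$ never increases, and $h_d\le17/3<6$.

By Lemma 8, no block with $\alpha=1/N$ stalls. When $N=1$, the condition $z=0$ holds because the first cut ends the run. Hence $\alpha$ never falls below $1/N$, and both loop conditions remain true. The run is finite by Lemma 7, so it succeeds. ∎

**Proof of Theorem 2.** Consider a phase with $\theta>\epsilon$. Let $N\ge1$ be a power of two with $16N\delta\le\theta$, and require $N=1$ if $2\theta>\Delta$. Let $S$ be the least power of two with

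$$S\ge\max\left\{N\kappa,\ 16D^2\left(\frac{16L}{\theta N^\nu}\right)^{\frac2{1+\nu}}\right\}. \tag{10}$$

We verify the hypothesis of Proposition 9. At each point $\lambda$ it concerns, $g$ is $(k,\nu,L)$-regular. Let $B$ be the identity on $V_\lambda$ and $e^{-\ell}$ times the identity on $V_\lambda^\perp$. Then $\det B\ge e^{-k\ell}\ge e^{-S/N}$, and $B=I$ if $k=0$.

Put $\varrho=4\alpha\sigma=4D/(N\sqrt S)$. A vector $v\in\varrho B\mathbb B$ has a component of norm at most $\varrho$ in $V_\lambda$, and one of norm at most $e^{-\ell}\varrho$ in $V_\lambda^\perp$. By regularity, the Lipschitz bound and (10),

$$g(\lambda+v)+g(\lambda-v)-2g(\lambda)\le L\varrho^{1+\nu}+2Ge^{-\ell}\varrho\le\frac{\theta}{16N}+\frac{\epsilon}{8N}\le\tfrac34\alpha\tau .$$

Thus $\lambda$ is flat. By Proposition 9 and Lemma 7, the phase makes at most $1782S$ calls.

Write $Q=(LD^{1+\nu}/\theta)^{2/(1+\nu)}$. By (10), the cost of the phase is

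$$O\big(N\kappa+QN^{-2\nu/(1+\nu)}\big).$$

If $2\theta>\Delta$, this is $O(\kappa+Q)$. Otherwise, project $(Q/\kappa)^{(1+\nu)/(1+3\nu)}$ onto the interval $[1,\theta/(16\delta)]$, whose right end is $\infty$ when $\delta=0$. Round down to a power of two to obtain $N$. The cost becomes

$$O\left(\kappa+\left(\frac{\kappa^\nu LD^{1+\nu}}{\theta}\right)^{\frac2{1+3\nu}}+\frac{(L\delta^\nu)^{\frac2{1+\nu}}D^2}{\theta^2}\right).$$

Initially $\theta\le2GD$, so at most $2\ell$ phases have $\theta>\epsilon$. Their terms $\kappa$ sum to $O(\kappa\ell)$. The other terms are powers of $1/\theta$ with exponents in $[1/2,2]$, so they sum geometrically with absolute constants. The term $Q$ occurs only when $\theta>\max\{\epsilon,\Delta\}/2$. The total is therefore bounded by (4).

After these phases $\theta\le\epsilon$, and Lemma 5 gives $\mathrm{Err}\le\epsilon+\delta$ at all later times. ∎

### A.3 Analysis of the Lower Bound

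**Proof of Theorem 3.** *The instance.* Set

$$N=\lceil T/(k+1)\rceil,\qquad J=N(k+1)\in[T,2T],\qquad\mu=\epsilon/N,\qquad\rho=3\epsilon\sqrt J/D .$$

Let $\mathcal X$ be the probability simplex with coordinates $x_{ji}$, where $0\le j\le k$ and $0\le i\le N$. Let $\mathcal K=\{0\}$ and $b=0$. For orthonormal vectors $u_{ji}$ ($i\ge1$) chosen below, put $-Ax=\rho\sum_j\sum_{i\ge1}x_{ji}u_{ji}$. With $0/0=0$, define on $\mathcal X$

$$f_\beta(x)=\sum_j\left(3\epsilon x_{j0}+\mu\sum_{i\ge1}i\,x_{ji}+\frac\beta2\,\frac{\sum_{i\ge1}x_{ji}^2}{\sum_{i\ge0}x_{ji}}\right).$$

This function is continuous and convex, and we extend it by $+\infty$ outside $\mathcal X$. Let $g_\beta$ be its dual. The instance is $f=f_{\mu+\delta}$, with dual $g=g_{\mu+\delta}$.

The vertex $x_{00}=1$ is feasible and has cost $3\epsilon$, so $g\ge-3\epsilon$. The point $\lambda_\star=-(3\epsilon/\rho)\sum u_{ji}$ has norm $D$ and satisfies $g(\lambda_\star)\le-3\epsilon$. Hence $f_\star=-g_\star=3\epsilon$.

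*Regularity.* Each summand of $f_\beta$ is positively homogeneous. Therefore $g_\beta=\max_jg_{\beta,j}$, where $g_{\beta,j}$ is the maximum in (D) over the face supported on row $j$. On that face the objective is $\beta$-strongly concave in $(x_{ji})_{i\ge1}$. So $g_{\beta,j}$ is $\rho$-Lipschitz and $(\rho^2/\beta)$-smooth.

Take $\beta=\mu+\delta$. Let $V_\lambda$ be the subspace on which the $k+1$ linear forms $\langle\nabla g_{\beta,j}(\lambda),\cdot\rangle$ agree. Its codimension is at most $k$. For $v\in V_\lambda$,

$$g(\lambda+v)+g(\lambda-v)-2g(\lambda)\le\min\left\{2\rho\|v\|,\frac{\rho^2\|v\|^2}\beta\right\}\le\frac{2\rho^{1+\nu}}{\beta^\nu}\|v\|^{1+\nu}.$$

We have $2\rho^{1+\nu}\le36(\epsilon\sqrt T/D)^{1+\nu}$ and $\beta\ge\max\{\epsilon(k+1)/(2T),\delta\}$. If the first entry attains the maximum in (5), the first bound on $\beta$ gives $2\rho^{1+\nu}\beta^{-\nu}\le L$. Otherwise the second bound does. This proves property 1.

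*The oracle.* The oracle selects the first $j$ that maximizes $g_{\mu,j}(\lambda)$. It returns the unique maximizer for $f_\mu$ on that face. Since $0\le f-f_\mu\le\delta/2$ on $\mathcal X$, this oracle is $\delta$-accurate.

The vectors $u_{ji}$ are fixed during the interaction. Each answer is computed with $\langle u_{ji},\lambda\rangle=0$ for all unfixed vectors. A vector is fixed when its coordinate is first positive in an answer. It is then chosen orthogonal to the previously fixed vectors and to all queries so far, including the current one.

Each call fixes at most one vector. Indeed, suppose $i<i'$ are unfixed indices in the selected row and $x_{ji'}>0$. Optimality under moving mass from $i'$ to $i$ requires

$$\mu i'+\mu x_{ji'}\le\mu i+\mu x_{ji}\le\mu i',$$

which is impossible. So only the smallest unfixed index can receive mass.

Fewer than $T\le J$ calls are made, so some vector remains unfixed at the end. Fix all remaining vectors orthogonal to the other vectors, to the queries and to the dual output. All choices are possible because $n\ge3T\ge J+T$. The resulting instance reproduces every answer.

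*The residuals.* Some $u_{ji}$ is orthogonal to all queries and to the dual output. At each of these points $\lambda$, the corresponding vertex gives

$$g_\mu(\lambda)\ge g(\lambda)\ge-N\mu-(\mu+\delta)/2\ge-2\epsilon . \tag{11}$$

Since $g_\star=-3\epsilon$, this proves property 2.

Suppose an answer had $x_{j0}>0$. Its optimality conditions would give $\rho\langle u_{ji},\lambda\rangle-\mu i-\mu x_{ji}=-3\epsilon$ for every $i\ge1$ with $x_{ji}>0$. Then

$$g_\mu(\lambda)=-3\epsilon+\frac\mu2\sum_{i\ge1}x_{ji}^2<-2\epsilon,$$

contradicting (11). Hence every convex combination $\bar x$ of answers is a probability vector on the $J$ coordinates with $i\ge1$. It follows that

$$D\|A\bar x\|\ge D\rho/\sqrt J=3\epsilon,\qquad f(\bar x)\le N\mu+(\mu+\delta)/2\le f_\star-\epsilon .$$

This proves property 3. ∎
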